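\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}_{on}}

\title{Local Approximation of Value-to-go Without Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value-to-go (VTG) is the quantity that guides optimal decisions in online
Bayesian bipartite matching. Hayderi, Saberi, Vitercik, and Wikum proved that on
sparse random geometric graphs with $N$ nodes and a $\beta$-smooth embedding
distribution, VTG can be approximated in polynomial time from neighborhoods of
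radius $O(\beta\log N)$. We give a short, self-contained proof of their theorem.
Our estimator is a deterministic average over $\lceil d/\eps\rceil$ fixed grids,
where $d$ is the dimension and $\eps$ the error. The only tail bound in its
analysis is one use of Markov's inequality. The argument applies to every $N$
and gives radius $\log_2N+O(\beta)$.
\end{abstract}

\section{Introduction}

Rideshare and crowdsourcing platforms must commit to each assignment before they
see later requests. The \emph{Online Bayesian Bipartite Matching (OBBM)} problem
models this with a weighted bipartite graph whose online nodes show up one at a
time, each with a known probability. The best online algorithm, $\OPT$, compares
its options by their \emph{value-to-go (VTG)}, the expected weight that optimal
play can still collect. In general, approximating this value beyond some
constant factor is PSPACE-hard \citep{PPSW}.

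Spatial markets are easier. \citet{HSVW} showed that on \emph{bipartite random
geometric graphs (b-RGGs)}, VTG is close to an efficiently computable function
of small neighborhoods. This is their main theorem, and it is the theoretical
basis for their use of graph neural networks (GNNs) to predict VTG.

\subsection{Our contributions}

We prove the full theorem from three lemmas of a few lines each.

\paragraph{Key challenges.}
\citet{HSVW} cut the graph along a randomly shifted grid and solve the pieces
exactly. The mean over all shifts is accurate, but it is local only if the
pieces are small for a continuum of grids, while their balls-into-bins bound
treats one grid at a time. They therefore sample the shifts. This adds a
Hoeffding bound, a joint analysis of the random graph and the random sample, and
a second layer of approximation error. In all, their proof passes through seven
intermediate results.

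\paragraph{A simpler proof.}
We keep the plan of cutting the graph and solving the pieces, and remove most of
the work needed to carry it out.
\begin{enumerate}
\item \emph{No sampling.} Slide a grid along the diagonal through $k$ positions.
Each coordinate separates the ends of an edge in at most one position
(Lemma~\ref{lem:cut}). We can then average over the shifts exactly, and the
Monte Carlo stage is not needed.
\item \emph{No balls-into-bins estimate.} We count the points near each node,
instead of the points in each cell. A one-line moment computation then controls
all grids at once, and bounds both the radius and the running time
(Lemma~\ref{lem:size}).
\item \emph{No induction on the Bellman equation.} We compare VTG directly with
the sum of the values of the pieces, by exhibiting an online algorithm for each
direction (Lemma~\ref{lem:sandwich}). We need neither monotonicity under edge
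deletion nor additivity over components as a separate step.
\end{enumerate}
The result, Theorem~\ref{thm:main}, has explicit constants and a deterministic
estimator. Like the original estimator, ours reads the node embeddings. In a
separate extension, Theorem~\ref{thm:free}, we show that a randomized estimator
can do without them, and needs only radius $O(\log\log N)$.

\subsection{Related work}

\paragraph{Online Bayesian bipartite matching.}
On general graphs, \citet{PPSW} gave an efficient $0.51$-approximation of
$\OPT$, and \citet{BDPSW} reached $0.678$. \citet{ONKM} use GNNs to learn
continuation values in a different dynamic matching model. The closest work to
ours is that of \citet{HSVW}, and we know of no other proof of their theorem. We
take from them the decomposition plan and the idea of restricting the matching
of $\OPT$ to the uncut edges, which is the first inequality of
Lemma~\ref{lem:sandwich}.

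\paragraph{Shifting and partitioning.}
Our tools are classical. Trying a few fixed shifts is the technique of
\citet{HM} and \citet{Baker}, which \citet{Hunt} applied to geometric graphs.
Shifts along the diagonal appear in \citet{Chan}. Lemma~\ref{lem:size} is the
usual exponential moment method, used in the spirit of the analysis by
\citet{Karp} of cell-by-cell exact algorithms for random traveling salesman
instances. The extension uses the random partition of \citet{CKR}, with the
analysis of \citet[Lemma~3.1]{MN}, which refines that of \citet{FRT}. We prove
each of these facts in the form we need.

\section{Notation and Background}

We write $G=(L,R,E)$ for a bipartite graph with $n$ offline nodes $L$, online
nodes $R=\{1,\dots,m\}$, and $N=m+n$ nodes in total. The set of nodes within $r$
hops of $v$ is $B_r(v)$. A partition $P$ of the nodes \emph{cuts} an edge if its
ends lie in different parts, and $E_P$ is the set of edges it does not cut.
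Running times count arithmetic operations.

\subsection{Online Bayesian bipartite matching}

An instance consists of $G$, edge weights $w_e$, and probabilities $p_t$, all
known in advance. For $t=1,\dots,m$, node $t$ arrives with probability $p_t$,
independently of the other nodes. An online algorithm, which may flip private
coins, must at once match an arriving node to a free neighbor or discard it. The
VTG $\cV(G)$ is the largest expected matching weight of any online algorithm,
and $\OPT$ attains it. We write $M$ for the random matching that $\OPT$ returns
on $G$, and $w(F)=\sum_{e\in F}w_e$, so that $\cV(G)=\E[w(M)]$. We may assume
that $M$ contains no edge of negative weight, since such edges can be dropped
online.

Equivalently, $\cV(G)=\cV_G(L,1)$, where for $S\subseteq L$ we have
$\cV_G(S,m+1)=0$ and
\begin{align*}
\cV_G(S,t)={}&(1-p_t)\,\cV_G(S,t+1)\\
&+p_t\max\Big\{\cV_G(S,t+1),\
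\max_{u\in S:\,ut\in E}\big(w_{ut}+\cV_G(S\setminus\{u\},t+1)\big)\Big\}.
\end{align*}
We use this recurrence only to compute. It has $2^n(m+1)\le 2^N$ states, so it
yields $\cV(G)$ in time $O(N2^N)$. For a node set $C$, we write $\cV(C)$ for the
VTG of the induced instance $G[C]$, which inherits its weights, probabilities,
and arrival order from $G$.

\subsection{Random geometric graphs and local functions}

The following definitions are those used by \citet{HSVW}.

\begin{definition}
A distribution $\cD$ on $[0,1]^d$ is \emph{$\beta$-smooth} if it has a density
bounded by $\beta$. (Necessarily $\beta\ge1$.) For $\Delta>0$, the b-RGG
$G(m,n,\cD,\Delta)$ gives each node $v$ an independent embedding $x_v\sim\cD$,
and joins $u\in L$ to $v\in R$ exactly when $\|x_u-x_v\|_\infty\le\Delta$.
\end{definition}

The weights and arrival probabilities are arbitrary, and may depend on the
embeddings. Let $\cN_r(v)$ be the neighborhood $G[B_r(v)]$, rooted at $v$,
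together with the attributes of its nodes and edges.

\begin{definition}
A function $h$ is \emph{$r$-local} if $h(G)$ is determined by the collection of
neighborhoods $\{\cN_r(v)\}_v$. A function $f$ is \emph{$(r,\eps,\delta)$-locally
approximable} over a random graph family if some $r$-local, polynomial-time,
possibly randomized $h$ satisfies $|f(G)-h(G)|\le\eps f(G)$ with probability at
least $1-\delta$.
\end{definition}

\section{Theoretical Guarantees}

Section~\ref{sec:decomp} constructs a few partitions that have small parts and
rarely cut any given edge. Section~\ref{sec:approx} shows that averaging over
them approximates VTG.

\subsection{Local graph decomposition}\label{sec:decomp}

\paragraph{Diagonal shifts.}
Fix an integer $k\ge1$. For $j\in\{0,\dots,k-1\}$, assign node $v$ to the cell
\[
c_j(v)=\left\lfloor\frac{x_v/\Delta+(j,\dots,j)}{k}\right\rfloor\in\mathbb{Z}^d,
\]
where the floor is taken in each coordinate. Let $G_j$ be the graph that keeps
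the edges $uv$ of $G$ with $c_j(u)=c_j(v)$, and let $P_j$ be the partition of
the nodes into connected components of $G_j$. Define the \emph{width} of a node
set to be the $\ell_\infty$ diameter of its embeddings. Each part of $P_j$ lies
in one cell, so it has width at most $k\Delta$.

\begin{lemma}\label{lem:cut}
Each edge of $G$ is cut by at most $d$ of the partitions $P_0,\dots,P_{k-1}$.
\end{lemma}

\begin{proof}
Fix an edge $uv$ and a coordinate, and let $y\le z$ be the entries of
$x_u/\Delta$ and $x_v/\Delta$ in that coordinate. The vectors $c_j(u)$ and
$c_j(v)$ differ there exactly when $(y,z]$ contains an integer congruent to $-j$
modulo $k$. Since $z-y\le1$, this interval contains at most one integer. So each
of the $d$ coordinates accounts for at most one $j$.
\end{proof}

\paragraph{Small parts.}
The next lemma mentions no grid, so it covers all the partitions together.

\begin{lemma}\label{lem:size}
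Let $\cD$ be $\beta$-smooth, $a>0$, and $\delta\in(0,1]$. Set
$\lambda=\beta N(2a)^d$ and $r=\lceil\log_2(Ne^\lambda/\delta)\rceil$. With
probability at least $1-\delta$, every node set of width at most $a$ has at most
$r$ nodes.
\end{lemma}

\begin{proof}
Let $X_v$ count the nodes $u\ne v$ with $\|x_u-x_v\|_\infty\le a$. Given $x_v$,
each $u$ is counted independently with probability at most
$\beta(2a)^d=\lambda/N$. Hence
\[
\E\Big[\sum_v2^{X_v}\Big]\le N(1+\lambda/N)^{N-1}\le Ne^\lambda\le\delta\,2^r.
\]
A set of $r+1$ nodes of width at most $a$ would force $\sum_v2^{X_v}\ge2^r$. By
Markov's inequality, this has probability at most $\delta$.
\end{proof}

\subsection{Local approximation of value-to-go}\label{sec:approx}

\paragraph{Solving the parts separately.}
Splitting an instance loses at most the weight that $\OPT$ collects on the cut
edges.

\begin{lemma}\label{lem:sandwich}
For every instance $G$ and every partition $P$ of its nodes,
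\[
\E[w(M\cap E_P)]\le\sum_{C\in P}\cV(C)\le\cV(G),
\]
where the expectation is over the arrivals.
\end{lemma}

\begin{proof}
The parts are disjoint, so running their optimal algorithms side by side is an
online algorithm for $G$. This gives the second inequality.

For the first, consider the following online algorithm for $G[C]$. It simulates
$\OPT$ on $G$, using the true arrivals inside $C$ and private coins of bias
$p_t$ for the online nodes $t\notin C$. It makes each simulated match that has
both ends in $C$. Arrivals are independent, so the simulated matching has the
same law as $M$. Thus $\cV(C)\ge\E[w(M\cap E(G[C]))]$. Now sum over $C\in P$.
\end{proof}

\paragraph{The estimator.}
We can now prove the theorem of \citet{HSVW}, which is the last sentence of the
statement below. As in their proof, the threshold on $N$ may depend on the fixed
parameters, including $\eps$ and $\delta$.

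\begin{theorem}\label{thm:main}
Let $\cD$ be a $\beta$-smooth distribution on $[0,1]^d$, let $\Delta>0$, and let
$\eps,\delta\in(0,1]$. Set
\[
k=\lceil d/\eps\rceil,\qquad \lambda=\beta N(2k\Delta)^d,\qquad
r=\lceil\log_2(Ne^\lambda/\delta)\rceil .
\]
Then the function
\[
h(G)=\frac1k\sum_{j=0}^{k-1}\ \sum_{C\in P_j:\ |C|\le r}\cV(C)
\]
is $r$-local, is computable in time $O(dkN^2e^\lambda/\delta)$, and satisfies
$(1-\eps)\cV(G)\le h(G)\le\cV(G)$ with probability at least $1-\delta$ over
$G\sim G(m,n,\cD,\Delta)$. In particular, if $\Delta=O(N^{-1/d})$ and $N$ is
sufficiently large, then $\cV$ is $(O(\beta\log N),\eps,\delta)$-locally
approximable over $G(m,n,\cD,\Delta)$.
\end{theorem}

\begin{proof}
\emph{Accuracy.} By Lemma~\ref{lem:size} with $a=k\Delta$, with probability at
least $1-\delta$ no part of any $P_j$ is omitted from $h$. For any such $G$,
Lemmas~\ref{lem:sandwich} and~\ref{lem:cut} give
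\[
\cV(G)\ge h(G)\ge\E\Big[\frac1k\sum_{j=0}^{k-1}w(M\cap E_{P_j})\Big]
\ge\Big(1-\frac dk\Big)\E[w(M)]\ge(1-\eps)\cV(G).
\]

\emph{Locality.} Share each term $\cV(C)$ of $h$ equally among the nodes of $C$.
To find its share for shift $j$, node $v$ runs breadth-first search in $G_j$ to
depth $r$, which uses only $\cN_r(v)$. If the search reaches more than $r$
nodes, the share is $0$. Otherwise one of its layers is empty, so it has found
the whole part $C\ni v$, and the share is $\cV(C)/|C|$. Thus $h$ is a sum over
$v$ of a function of $\cN_r(v)$.

\emph{Running time.} For each $j$, we find $P_j$ in time $O(dN^2)$. Each part
with $|C|\le r$ is solved in time $O(|C|2^r)$, for a total of
$O(N2^r)=O(N^2e^\lambda/\delta)$.

Finally, suppose $\Delta\le cN^{-1/d}$. Then $\lambda\le\beta(2ck)^d$, a bound
independent of $N$, so the running time is quadratic in $N$. Also
$r\le\log_2(2N/\delta)+2\beta(2ck)^d$. Since $\beta\ge1$, this is at most
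$2\beta\log_2N$ once $\log_2N\ge\log_2(2/\delta)+2(2ck)^d$.
\end{proof}

\paragraph{An extension to hidden embeddings.}
The proof of the main theorem is complete. Because Lemmas~\ref{lem:size}
and~\ref{lem:sandwich} do not refer to grids, they also apply to partitions
built from the edges alone, which is useful when the embeddings are not
observed.

\begin{theorem}\label{thm:free}
Fix $d$, $\beta$, and $\eps,\delta\in(0,1]$. Let $\cD$ be $\beta$-smooth on
$[0,1]^d$ and let $\Delta=O(N^{-1/d})$. For sufficiently large $N$, the function
$\cV$ is $\big(O(\frac{\log\log N}{\eps\delta}),\eps,\delta\big)$-locally
approximable over $G(m,n,\cD,\Delta)$ by a randomized function that does not
read the embeddings.
\end{theorem}

\begin{proof}[Proof sketch]
Order the nodes at random, pick a random radius, and let each node join the
first node within that radius. Lemma~\ref{lem:size} keeps the balls small, which
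makes each edge unlikely to be cut. Then apply Lemma~\ref{lem:sandwich}.
Appendix~\ref{app:free} gives the full proof.
\end{proof}

\section{Conclusions}

The local approximability of VTG on b-RGGs follows from a count of grid
crossings, one moment bound, and a comparison of online algorithms. Random
embeddings are used only to rule out crowded regions, so the same argument
covers any fixed geometric graph in which sets of width $k\Delta$ have
$O(\log N)$ nodes. We leave two questions open. Does a radius independent of $N$
suffice for arbitrary weights? Can a GNN of small width carry out the
computation on each part?

\appendix

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}

\begin{proof}
Set $k=\lceil4\ln\ln N/(\eps\delta)\rceil$ and $s=2\log_2N$. Following
\citet{CKR}, draw a uniformly random order of the nodes and, independently, a
radius $\rho$ uniform on $\{1,3,\dots,2k-1\}$. Each node stores $\rho$ and its
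own rank as features. Let $C_z$ be the set of nodes $v$ for which $z$ is the
first node of $B_\rho(v)$. The nonempty sets $C_z$ form a partition $P$, and we
define
\[
h(G)=\sum_{z:\ 1\le|C_z|\le s}\cV(C_z).
\]
We have $C_z\subseteq B_\rho(z)$, and every path of length at most $\rho$ from a
node of $B_\rho(z)$ stays in $B_{2\rho}(z)$. So the term of $z$ is determined by
$\cN_{2\rho}(z)$, and $h$ is $4k$-local. It does not read the embeddings, and it
is computable in time $O(N^3+N2^s)=O(N^3)$.

Every ball $B_{2k}(v)$ has width at most $4k\Delta$. Apply Lemma~\ref{lem:size}
with $a=4k\Delta$ and failure probability $\delta/2$. Here
$\lambda=O(k^d)=o(\log N)$, so for large $N$, with probability at least
$1-\delta/2$, all of these balls have at most $s$ nodes. Fix such a $G$. Then no
part of $P$ is omitted from $h$.

We bound the probability of cutting an edge $uv$ as \citet{MN} do. Both
$B_\rho(u)$ and $B_\rho(v)$ contain $B_{\rho-1}(u)$ and are contained in
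$B_{\rho+1}(u)$. Hence $uv$ is uncut whenever the first node of $B_{\rho+1}(u)$
lies in $B_{\rho-1}(u)$. Averaging over $\rho$ and applying the AM--GM
inequality, whose product telescopes, we get
\[
\Pr[uv\in E_P]\ge\frac1k\sum_{i=1}^k\frac{|B_{2i-2}(u)|}{|B_{2i}(u)|}
\ge|B_{2k}(u)|^{-1/k}\ge1-\frac{\ln s}{k}\ge1-\frac{\eps\delta}{2}.
\]
The last step uses $\ln s\le2\ln\ln N$, which holds for large $N$.

For our fixed $G$, the matching $M$ is independent of $P$. By
Lemma~\ref{lem:sandwich}, the loss $\cV(G)-h(G)$ is therefore nonnegative and
has mean at most $\frac{\eps\delta}{2}\cV(G)$. By Markov's inequality, it
exceeds $\eps\cV(G)$ with probability at most $\delta/2$. The two failure
probabilities add up to at most $\delta$.
\end{proof}

\end{document}
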